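# Compensated Trimming: Pruning a Purely Random Forest for Second-Order Spatial Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that pruning alone can make a forest adapt to spatially varying smoothness up to second order. The trees are randomly shifted dyadic trees, each leaf predicts its sample mean, and the trees receive equal weights. Our rule, *compensated trimming*, refines most trees where the regression function is curved. It leaves a few trees coarse there, which cancels the bias that refinement creates. Assume a positive Lipschitz design density and sub-Gaussian errors. With enough trees, the pruned forest attains the minimax rate $n^{-2s/(2s+d)}$, up to logarithmic factors, for squared error away from the boundary. This holds simultaneously over bounded Besov-type classes of smoothness $0<s\le2$ and integrability $p\ge\max\{1,2d/(2s+d)\}$.

Mixing very different depths at one location is necessary for honest forests. When $d=p=1$ and $1<s<2$, an honest forest whose leaves at each point have lengths within a factor $n^{o(1)}$ of one another misses the minimax rate by a power of $n$, even if an oracle chooses the leaves. We also show that no honest forest with rectangular leaves attains the minimax rate for smoothness above two.

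## 1. Introduction

A forest of regression trees (Breiman, 2001) can improve on a piecewise-constant fit of fixed resolution in two ways. Averaging randomized trees smooths their steps, which can reduce the bias from first to second order in the leaf width. Pruning lets the leaf width vary, so that small leaves are spent only where they are needed. Each effect is well understood without the other.

Surjanovic, Henrey, and Loughin (2024) set out to combine them. Their alpha-trimming algorithm prunes each tree according to the local signal-to-noise ratio, and it tunes the overall amount of pruning for the ensemble. They point out that the best pruning of a tree need not be the best pruning of a forest. This raises a basic question. Can a pruned forest be locally adaptive and still keep the second-order accuracy that averaging provides?

A heuristic calculation shows the difficulty. With one feature, averaging randomly shifted partitions of width $h$ gives a bias of about $h^2f''/12$. If the width depends on location, the leading term becomes
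$$
\tfrac1{12}(h^2f')'=\tfrac1{12}h^2f''+\tfrac16hh'f'. \tag{1}
$$
The last term is of first order wherever $h$ changes on its own scale. Refining the trees around a kink therefore creates bias nearby, even where $f$ is exactly linear.

For a forest, the quantity $h^2$ in (1) is the *average* squared leaf width. That average can stay nearly constant while most trees are refined, provided that a few trees keep very large leaves. We turn this observation into an explicit pruning rule for randomly shifted dyadic trees in any dimension. Under the assumptions of Section 2, the resulting forest is minimax up to logarithmic factors, away from the boundary, over spatially inhomogeneous classes of smoothness up to two.

We also prove that, already in one dimension, no choice of a single local node size achieves this for honest forests. At a given location, the optimal amount of pruning is a probability distribution over depths.

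Section 2 gives the model and the trees. Section 3 presents the pruning rule, the theoretical results, and related work. Section 4 discusses limitations. All proofs are in Appendix A.

## 2. Preliminaries and notation

We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$, with regression function $f$. For some $M\ge4$, we assume throughout that:

- $X$ has an $M$-Lipschitz density $\pi$ on $[0,1]^d$ with $1/M\le\pi\le M$;
- $|f|\le M$;
- $E[e^{t(Y-f(X))}\mid X]\le e^{M^2t^2/2}$ for all real $t$.

Fix $\delta\in(0,1/4]$ and let $I=[\delta,1-\delta]^d$. The *risk* of $\hat f$ is $E\|\hat f-f\|_I^2$, where $\|g\|_I^2=\int_Ig^2$. Constants $c,C>0$ may change from line to line. They depend only on $d,\delta,M$ and, where present, $s$ and $p$.

For $0<s\le2$ and $1\le p\le\infty$, let $\mathcal F(s,p)$ consist of the functions with $|f|\le M$ and
$$
\omega_2(f,t)_p:=\sup_{|u|\le t}\|f(\cdot+u)-2f+f(\cdot-u)\|_p\le Mt^s\qquad(t>0).
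$$
The norm is taken over points where all three terms are defined. For $s<2$ this is a bounded part of the Besov space $B^s_{p,\infty}$. Small $p$ allows the roughness to be concentrated in a small region. For example, with $d=1$, the class $\mathcal F(2,1)$ allows a derivative of bounded variation, as in an elbow.

For a box $A$, write $|A|$ for its volume and $c_A$ for its centre, and put $\mu_A(g)=E[g(X)\mid X\in A]$. Let $\bar Y_A$ be the mean response in $A$, with $\bar Y_A=0$ if $A$ is empty. A *forest* averages, with equal weights, trees that predict $\bar Y_A$ on each leaf $A$. It is *honest* if its partitions are independent of the sample that supplies these means.

Put $h_j=2^{-j}$, and let $j_0$ be the least integer with $8h_{j_0}\le\delta$. To grow a *shifted dyadic tree*, draw $U$ uniformly from $[0,1)^d$ and cut space into cubes along the grid $U+h_{j_0}\mathbb Z^d$. These first cuts are never pruned. Then bisect each cube along coordinate 1, its halves along coordinate 2, and so on cyclically.

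A node of *type* $(j,k)$ has side $h_j/2$ in the first $k-1$ coordinates and side $h_j$ in the others. It is split along coordinate $k$. Its children have type $(j,k+1)$, where $(j,d+1)$ means $(j+1,1)$. Nodes are boxes in $\mathbb R^d$, and are intersected with $[0,1]^d$ only to make predictions. Every node that meets $I$ lies in $I^+$, the set of points within sup-distance $h_{j_0}$ of $I$.

## 3. Compensated trimming

The rule uses four deterministic quantities:
$$
\lambda=(\log n)^3/n,\qquad \kappa=1/\log_2n,\qquad a=2^\kappa,\qquad \eta=\kappa^2 .
$$
Let $J$ be the largest integer with $h_J^d\ge\lambda$.

### 3.1 Measuring curvature

For $j_0\le\ell\le J$, let $\mathcal Q_\ell$ be the set of unshifted dyadic cubes of side $h_\ell$ whose centres are at sup-distance less than $3h_\ell/2$ from $I^+$. Put $\mathcal Q=\bigcup_\ell\mathcal Q_\ell$, and write $h_Q$ for the side of $Q$.

For $Q\in\mathcal Q_{j_0}$ set $\beta_Q=\mu_Q(f)$. For $Q\in\mathcal Q_\ell$ with $\ell>j_0$, set
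$$
\beta_Q=\mu_Q(f)-\sum_{Q'}w_{QQ'}\,\mu_{Q'}(f).
$$
The sum is the multilinear interpolation at $c_Q$ from the centres of the $2^d$ nearest cubes $Q'\in\mathcal Q_{\ell-1}$. In each coordinate the weights are $3/4$ and $1/4$. Thus $\beta_Q$ measures local departure from linearity.

Put $\theta_Q=|Q|^{1/2}\beta_Q$, and define $\hat\theta_Q$ by replacing the population means with sample means. We *flag* $Q$ if $\hat\theta_Q^2\ge\lambda$, and then set
$$
\varepsilon_Q=(\lambda/\hat\theta_Q^2)^{2/(d+4)} .
$$
Roughly, $\varepsilon_Q$ is the fraction of trees that may leave $Q$ unresolved.

### 3.2 Node scores and the pruning rule

For $j\ge j_0-1$ and $x\in\mathbb R^d$, define
$$
z_j(x)=\min_{Q\text{ flagged}}\varepsilon_Q\Big[a^j+(4/a)^j\big(h_Q+\eta|x-c_Q|\big)^2\Big],
\qquad r_j=1-(1+z_j)^{-d}. \tag{2}
$$
If no cube is flagged, put $r_j\equiv1$. Interpolate between levels by
$$
r_{j,k}=(1-t_k)r_j+t_kr_{j+1},\qquad t_k=(k-1)/d .
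$$
Let $\mathcal V(A)$ list the $2^{d+1}$ vertices of the two children of $A$, with multiplicity. The *score* of a node $A$ of type $(j,k)$ is
$$
v(A)=\frac43\cdot\frac1{2^{d+1}}\sum_{y\in\mathcal V(A)}r_{j-1,k}(y)-\frac13\,r_{j,k}(c_A). \tag{3}
$$

> **Algorithm 1: Compensated trimming**
>
> 1. Compute the flags and the values $\varepsilon_Q$ once, for the whole forest.
> 2. For $b=1,\dots,B$, independently draw a shifted dyadic tree and a threshold $V_b$ uniform on $(0,1)$.
> 3. Descend tree $b$, making a node $A$ terminal as soon as $V_b\le v(A)$.
> 4. Return $\hat f$, the average of the $B$ pruned trees.

Formula (3) makes the first-order biases of successive levels telescope exactly. Formula (2) ensures that the scores increase down the tree, so that $v(A)$ is the probability that $A$ is not split.

### 3.3 Theoretical results

We first verify this interpretation of the scores and bound the size of the trees.

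**Proposition 1.** *For all sufficiently large $n$ and any set of flags, $0\le v(A)\le v(A')\le1$ whenever $A'$ is a child of $A$, and the pruned trees are almost surely finite. If every flagged cube has $\varepsilon_Q\ge1/n$, then, given the flags, the expected number of leaves of a tree is at most*
$$
C+C(\log n)^{2d+1}\sum_{Q\ \mathrm{flagged}}\varepsilon_Q^{-d/2}.
$$

Next we bound the risk without any smoothness assumption. Let $\phi$ be the tensor-product quadratic B-spline supported on $[-3/2,3/2]^d$, and define
$$
\phi_Q=\phi\Big(\frac{\cdot-c_Q}{h_Q}\Big),\qquad
S_\ell f=\sum_{Q\in\mathcal Q_\ell}\mu_Q(f)\phi_Q,\qquad
\psi(\theta)=\min\big\{\theta^2,\ \lambda^{4/(d+4)}|\theta|^{2d/(d+4)}\big\}.
$$

**Theorem 2.** *Under the assumptions of Section 2, for all sufficiently large $n$,*
$$
E\|\hat f-f\|_I^2\le C(\log n)^{2d+1}\Big(\lambda+\sum_{Q\in\mathcal Q}\psi(\theta_Q)\Big)+C\|f-S_Jf\|_{I^+}^2+\frac{C\log n}B .
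$$
*The same bound holds for the honest forest obtained by computing the flags from an independent sample of size $n$.*

Our main result follows from this bound.

**Theorem 3.** *Let $0<s\le2$, $p\ge\max\{1,2d/(2s+d)\}$ and $B\ge n^{4/(d+4)}$. Under the assumptions of Section 2, both versions of compensated trimming satisfy, for all sufficiently large $n$,*
$$
\sup_{f\in\mathcal F(s,p)}E\|\hat f-f\|_I^2\le C(\log n)^{2d+5}\,n^{-2s/(2s+d)} .
$$

The algorithm does not use $s$, $p$ or $M$. Each class contains a Hölder ball of order $s$, so the power of $n$ is optimal among all estimators (Stone, 1982).

Theorem 2 also covers functions with jumps. Suppose that $d=1$ and that $f$ has finitely many jumps and kinks, with a bounded second derivative between them. At each level, boundedly many cubes have $\beta_Q=O(1)$ and the rest have $\beta_Q=O(h_Q^2)$. For $B\ge n^{4/5}$, the risk is then $O(n^{-4/5})$ up to logarithmic factors.

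It is natural to ask whether a simpler rule, which picks one suitable node size at each location, could do as well. Say that a one-dimensional forest has *spread at most* $\Lambda\ge1$ if, for every $x$, the lengths of the leaves containing $x$ differ by a factor of at most $\Lambda$. The node size may vary arbitrarily with $x$.

**Theorem 4.** *Let $d=1$ and $1<s<2$, with uniform design and standard normal errors. For all sufficiently large $n$, there is $f\in\mathcal F(s,1)$ such that every honest forest with interval leaves and spread at most $\Lambda$ has risk at least*
$$
c\,\Lambda^{-2}\,n^{-4(s+1)/(3s+9)} .
$$
*The partitions and the number of trees may be chosen with knowledge of $f$.*

For $1<s<2$ we have $4(s+1)/(3s+9)<2s/(2s+1)$. At $s=3/2$, for example, the two exponents are $20/27$ and $3/4$. An honest forest that is minimax on this class up to logarithms must therefore combine, at a single point, leaves whose lengths differ by a power of $n$.

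Finally, the range $s\le2$ cannot be enlarged for honest forests.

**Proposition 5.** *Take uniform design and standard normal errors. Let $f$ be infinitely differentiable, supported in $I$, and equal to a positive multiple of $1+x_1+\dots+x_d$ on some cube. Then every honest forest whose leaves are axis-aligned boxes has risk at least $c_f\,n^{-4/(d+4)}$, for a constant $c_f>0$.*

### 3.4 Previous work

The benefit of limiting tree size was studied by Lin and Jeon (2006), Duroux and Scornet (2018), and Zhou and Mentch (2023). Surjanovic et al. (2024) proposed making that control local. Their theory concerns the choice between a root and a stump, and the best number of cells for a linear signal. Liu and Mazumder (2023) prune the trees of an ensemble jointly, with the aim of compressing it.

Spatial adaptation of single trees goes back to Donoho (1997); see also Binev et al. (2005). Xu, Ghosh, and Tan (2026) prove near-minimax rates for globally optimized trees over inhomogeneous classes. Xu, Cai, and Tan (2026) study how spatial adaptation of greedy CART depends on the stopping rule. Single trees are first-order methods: honest ones cannot beat $n^{-2/(d+2)}$ even for linear functions (Tan, Agarwal, and Yu, 2022). Proposition 5 is the counterpart of that bound for forests.

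Arlot and Genuer (2014) showed that averaging purely random trees gives second-order bias. Our trees are a multiscale version of their shifted partitions. Mourtada, Gaïffas, and Scornet (2020) obtained minimax rates for Mondrian forests over Hölder classes with $s\le2$. For $s>1$ they also assume a positive Lipschitz density and measure error in the interior. Cattaneo, Klusowski, and Underwood (2023) reach higher Hölder orders by combining forests with signed weights.

These forests use a global resolution. With that resolution fixed they are linear in the responses, and linear methods are suboptimal for $p<2$. Over the univariate class with $s=2$ and $p=1$, the best linear rate in white noise is $n^{-3/4}$ rather than $n^{-4/5}$ (Donoho and Johnstone, 1998). To our knowledge, no forest of leaf means was previously known to be minimax when $s>1$ and $p<2$.

Several ingredients are classical. The flags are a form of wavelet thresholding, and averaging over shifts is the cycle spinning of Coifman and Donoho (1995). Averaging over $V_b$ shrinks the contribution of each split, as in hierarchical shrinkage (Agarwal et al., 2022). A bandwidth chosen separately for each prediction point also gives spatial adaptivity (Lepski, Mammen, and Spokoiny, 1997), but it does not define a pruning, because all points in a leaf must share that leaf. The compensation in (2) and (3) is what overcomes this constraint.

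## 4. Conclusion

Local adaptation and second-order accuracy can be obtained together by pruning a forest of ordinary leaf means. The rule that achieves this responds to curvature, and it gives each location a broad distribution of depths. For honest forests in one dimension, we showed that such a distribution cannot be replaced by a single local node size.

The upper bounds concern shifted dyadic trees and interior error. They are asymptotic, and we have not optimized the logarithmic factors or tested the rule on data. Theorem 4 does not apply directly to alpha-trimming, which is not honest and does not control its spread. Whether greedy CART trees admit a similar compensation remains open.

## Appendix A: Proofs

### Proof of Proposition 1

If no cube is flagged, then $v\equiv1$ and there is nothing to prove. Otherwise, every function in the minimum (2) has the following properties, and hence so does $z_j$:
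$$
az_j\le z_{j+1}\le(4/a)z_j,\qquad 4z_{j-1}+z_{j+1}\le(a+4/a)z_j, \tag{4}
$$
$$
|\log z_j(x)-\log z_j(y)|\le\eta2^j|x-y| . \tag{5}
$$
For (4), check the sequences $a^j$ and $(4/a)^j$ separately. For (5), put $u=h_Q+\eta|x-c_Q|$. The gradient of the logarithm has norm at most
$$
\frac{2\eta(4/a)^ju}{a^j+(4/a)^ju^2}\le\eta(4/a^2)^{j/2}\le\eta2^j .
$$

Let $\Phi(z)=1-(1+z)^{-d}$ and $\sigma_j=z_j\Phi'(z_j)$. Since $\Phi$ is concave and increasing with $\Phi(0)=0$,
$$
r_j\le r_{j+1}\le(4/a)r_j,\qquad\sigma_j\le r_j . \tag{6}
$$
Multiplying $z$ by a factor bounded above and below changes each of $\Phi(z)$, $1-\Phi(z)$ and $z\Phi'(z)$ by such a factor. By (4) and (5), we obtain:

**(∗)** If $|j'-j|\le1$ and $|x-y|_\infty\le3h_j$, then each of $r$, $1-r$ and $\sigma$ at $(j',y)$ is within a constant factor of its value at $(j,x)$. Moreover, $|r_{j'}(y)-r_{j'}(x)|\le C\eta\sigma_j(x)$.

**Monotonicity.** Put $\gamma=(5-a-4/a)/5$. Then $5\gamma=(a-1)(4-a)/a\ge c\kappa$. By concavity and (4),
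$$
\tfrac15(4r_{j-1}+r_{j+1})\le\Phi((1-\gamma)z_j)\le r_j-\gamma\sigma_j .
$$
Define $\bar v_j=(4r_{j-1}-r_j)/3$. The last display and (6) give
$$
\bar v_{j+1}-\bar v_j\ge c\kappa\sigma_j,\qquad \bar v_j\ge\tfrac13(4-4/a)r_{j-1}\ge c\kappa\sigma_j .
$$

Let $A$ have type $(j,k)$, let $A'$ be a child, and fix $x\in A$. If every evaluation point in (3) is moved to $x$, the score of $A$ becomes $(1-t_k)\bar v_j(x)+t_k\bar v_{j+1}(x)$. The score of $A'$ becomes the same expression with $t_k+1/d$ in place of $t_k$; this includes the case $k=d$. By (∗), the move changes each score by at most $C\eta\sigma_j(x)$. Hence both $v(A)$ and $v(A')-v(A)$ are at least
$$
(c\kappa-C\eta)\sigma_j(x).
$$
This is positive for large $n$, because $\eta=\kappa^2$.

As $j\to\infty$, $z_j\to\infty$ uniformly, so the scores tend to one uniformly. Thus $v\le1$, and each pruned tree is almost surely finite. From (3) and (∗) we also have
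$$
v(A)\le Cr_j(x),\qquad1-v(A)\le C(1+z_j(x))^{-d}\qquad(x\in A). \tag{7}
$$

**Size.** The centres of the nodes of type $(j,k)$ form a uniformly shifted lattice of intensity at most $C2^{jd}$. By (7), the expected number of split nodes is at most $C\sum_j2^{jd}\int_{\mathbb R^d}(1+z_j)^{-d}$.

Bound $(1+z_j)^{-d}$ by the sum of the corresponding terms over the flagged cubes. With $D_j=\varepsilon_Q(4/a)^j$, the cube $Q$ contributes at most
$$
C\sum_j2^{jd}\int_{\mathbb R^d}\big(1+D_jh_Q^2+D_j\eta^2|y|^2\big)^{-d}dy
=C\eta^{-d}\varepsilon_Q^{-d/2}\sum_j\Big(\frac{a^j}{1+D_jh_Q^2}\Big)^{d/2}.
$$
For $j\le4\log_2n$, the ratio in parentheses is at most 16. For larger $j$ it is at most $n^32^{-j}$, since $\varepsilon_Q,h_Q\ge1/n$ and $4/a^2\ge2$. The last sum is therefore at most $C\log n$. Boundedly many initial cubes meet $[0,1]^d$, and each split adds at most one leaf. ∎

### Proof of Theorem 2

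For fixed flags and $x\in I$, let $Kg(x)$ be the expectation over $(U,V)$ of $\mu_A(g)$, where $A$ is the leaf containing $x$. Jensen's inequality and the bounds on $\pi$ give
$$
\|Kg\|_I\le C\|g\|_{I^+}. \tag{8}
$$
The following lemma is the central step.

**Lemma 6.** *Let $j_0\le\ell\le J$ and $g=\sum_{Q\in\mathcal Q_\ell}g_Q\phi_Q$, with arbitrary real coefficients. For large $n$,*
$$
\|g-Kg\|_I^2\le C(\log n)^2\sum_{Q\in\mathcal Q_\ell}|Q|\,g_Q^2\,r_\ell(c_Q)^2 .
$$

*Proof.* Put $g^*(x)=\sum_Q|g_Q|\mathbb 1(|x-c_Q|_\infty\le3h_\ell)$. The function $g$ has a Lipschitz gradient. For almost every $y$ with $|y-x|_\infty\le h_\ell$,
$$
|g(y)|+h_\ell|\nabla g(y)|+h_\ell^2|\nabla^2g(y)|\le Cg^*(x). \tag{9}
$$
By (∗) and bounded overlap, $\|r_\ell g^*\|_2^2\le C\sum_Q|Q|g_Q^2r_\ell(c_Q)^2$. It therefore suffices to show that $\|g-Kg\|_I\le C\log n\,\|r_\ell g^*\|_2$.

Fix $x\in I$. Let $A$ be the node of type $(j,k)$ that contains $x$, and let $A'$ be its child containing $x$. By Proposition 1, $A$ is at or below the leaf of $x$ exactly when $V\le v(A)$. Telescoping along the path gives the absolutely convergent expansion
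$$
g(x)-Kg(x)=\sum_{j\ge j_0}\sum_{k=1}^dR_{j,k}(x),\qquad R_{j,k}(x)=E_U\big[v(A)\{\mu_{A'}(g)-\mu_A(g)\}\big].
$$

**Levels $j\le\ell$.** By (7) and (6),
$$
|R_{j,k}(x)|\le Ch_j^{-d}\int_{|y-x|_\infty\le h_j}r_\ell(y)|g(y)|\,dy .
$$
Young's inequality gives $\|R_{j,k}\|_I\le C\|r_\ell g^*\|_2$. There are at most $C\log n$ such terms.

**Levels $j>\ell$.** Since $\pi$ is Lipschitz and bounded below, the $\pi$-weighted centroids of $A$ and $A'$ are within $Ch_j^2$ of their centres. A Taylor expansion at $x$, together with (9), gives
$$
\mu_{A'}(g)-\mu_A(g)=\frac{h_j}4\,\partial_kg(x)\operatorname{sign}\big((x-c_A)_k\big)+O\big(h_j^2h_\ell^{-2}g^*(x)\big). \tag{10}
$$
By (6) and (7), the remainders contribute at most
$$
Cg^*(x)\sum_{j>\ell}4^{\ell-j}r_j(x)\le Cg^*(x)r_\ell(x)\sum_{m\ge1}a^{-m}\le C\log n\;r_\ell(x)g^*(x).
$$

It remains to sum the leading terms of (10). Write $v_{j,k}(c)$ for the score of a type-$(j,k)$ box with centre $c$. Let $A_0$ be the box of this type centred at the origin, and define the probability density
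$$
\chi_{j,k}(u)=\frac2{|A_0|}\Big(1-\frac{2|u_k|}{h_j}\Big)\mathbb 1(u\in A_0).
$$
The vector $x-c_A$ is uniform on $A_0$, and $\operatorname{sign}(u_k)\mathbb 1(u\in A_0)/|A_0|=-(h_j/4)\,\partial_k\chi_{j,k}(u)$. The leading part of $R_{j,k}(x)$ is therefore
$$
-\frac{h_j^2}{16}\,\partial_kg(x)\,(\partial_k\chi_{j,k}*v_{j,k})(x). \tag{11}
$$

Let $\nu_{j,k}$ be the uniform distribution on the list $\mathcal V(A_0)$. Its coordinates are independent. Coordinate $k$ takes the values $-h_j/2,\,0,\,h_j/2$ with probabilities $1/4,\,1/2,\,1/4$. Each other coordinate is plus or minus half the corresponding side of $A_0$. Convolution with these laws doubles the width of a triangular density and of a uniform density, respectively. Hence
$$
\chi_{j,k}*\nu_{j,k}=\chi_{j-1,k}.
$$
Definition (3) reads $3v_{j,k}=4\,\nu_{j,k}*r_{j-1,k}-r_{j,k}$. We obtain the exact identity
$$
3h_j^2\,\chi_{j,k}*v_{j,k}=h_{j-1}^2\,\chi_{j-1,k}*r_{j-1,k}-h_j^2\,\chi_{j,k}*r_{j,k}.
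$$
Differentiate in coordinate $k$ and sum over $j>\ell$. The term at infinity vanishes, because $\|\partial_k\chi_{j,k}\|_1=4/h_j$ and $0\le r\le1$. The sum of (11) over $j>\ell$ thus equals
$$
-\frac{h_\ell^2}{48}\,\partial_kg(x)\,(\partial_k\chi_{\ell,k}*r_{\ell,k})(x).
$$
By (∗) and (9), its absolute value is at most $Cr_\ell(x)g^*(x)$. This proves the lemma. ∎

We now prove the theorem in three steps.

**Concentration.** With probability at least $1-Cn^{-4}$, we have $\max_i|Y_i|\le C\sqrt{\log n}$ and
$$
|A|\,(\bar Y_A-\mu_A(f))^2\le C(\log n)^2/n \tag{12}
$$
for all $A\in\mathcal Q$. For each fixed $U$, the same statement holds for all nodes that meet $I$.

To see this, fix a large constant $C_1$. Boxes with $|A|<C_1\log n/n$ satisfy (12) by the bound on $\max_i|Y_i|$. There are at most $Cn$ larger boxes in either family. For each of them, a Chernoff bound shows that it contains at least $n|A|/(2M)$ observations, and the sub-Gaussian tail bound then gives (12). Both steps fail with probability at most $Cn^{-5}$, and a union bound finishes the argument.

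Call the event for $\mathcal Q$ *good*. On it, for large $n$, $|\hat\theta_Q-\theta_Q|\le\sqrt\lambda/2$ for every $Q$. Unflagged cubes then have $\theta_Q^2\le9\lambda/4$. Flagged cubes have $\theta_Q^2\ge\lambda/4$, $|\hat\theta_Q|\asymp|\theta_Q|$ and $\varepsilon_Q\ge1/n$.

For a flagged $Q\in\mathcal Q_\ell$, we have $a^\ell\le2$, so (2) gives $z_\ell(c_Q)\le3\varepsilon_Q$. Hence $r_\ell(c_Q)\le3d\,\varepsilon_Q$. On the good event, therefore,
$$
\theta_Q^2\,r_\ell(c_Q)^2\le C\psi(\theta_Q)\ \ (Q\in\mathcal Q_\ell),\qquad
\lambda\varepsilon_Q^{-d/2}\le C\psi(\theta_Q)\ \ (Q\text{ flagged}). \tag{13}
$$

**Bias.** The univariate quadratic B-spline is the sum of four translates of its half-width copy, with weights $\frac14,\frac34,\frac34,\frac14$. These are the interpolation weights of Section 3.1. Consequently, on $I^+$,
$$
S_Jf=\sum_{\ell=j_0}^J\ \sum_{Q\in\mathcal Q_\ell}\beta_Q\phi_Q .
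$$
Apply Lemma 6 to each of the at most $C\log n$ levels, and apply (8) to $f-S_Jf$. By (13), on the good event,
$$
\|f-Kf\|_I^2\le C(\log n)^3\sum_Q\psi(\theta_Q)+C\|f-S_Jf\|_{I^+}^2 . \tag{14}
$$

**Variance.** Let $\hat f_\infty$ be the expectation of one pruned tree given the data. When (12) holds for all nodes of a tree, the squared distance on $I$ between the fitted tree and its population version is at most $C(\log n)^2/n$ times the number of leaves. This is true however the pruning was chosen.

Jensen's inequality, Proposition 1 and (13) now give
$$
E\big[\|\hat f_\infty-Kf\|_I^2;\text{ good}\big]\le C\lambda+C(\log n)^{2d}\sum_Q\psi(\theta_Q). \tag{15}
$$
Here and on the complement of the good event, exceptional outcomes contribute at most $C\lambda$. Indeed, they have probability $O(n^{-4})$, all predictions are bounded by $\max_i|Y_i|$, and the Cauchy–Schwarz inequality applies.

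Given the data, the trees are i.i.d., so $E\|\hat f-\hat f_\infty\|_I^2\le E\max_iY_i^2/B\le C\log n/B$. Combining this with (14) and (15) proves the bound. If the flags come from a second sample, apply the concentration step to each sample. The rest of the proof is unchanged. ∎

### Proof of Theorem 3

Since $\mathcal F(s,p)\subset\mathcal F(s,2)$ for $p>2$, we may assume $p\le2$.

We use the equivalence of the modulus of smoothness and the $K$-functional (Johnen and Scherer, 1977). For $0<t\le1$, there is a function $g$ on $[0,1]^d$ with
$$
\|f-g\|_p+t^2\|\nabla^2g\|_p\le C\omega_2(f,t)_p .
$$
Take $t=h_\ell$ with $\ell>j_0$. Since $f$ is bounded, $\|f-g\|_p\le Ch_\ell^s$ and $\|g\|_{W^{2,p}}\le Ch_\ell^{s-2}$.

For $Q\in\mathcal Q_\ell$, let $\tilde Q\subset[0,1]^d$ be the concentric cube of side $8h_\ell$. Consider the two linear maps
$$
f\mapsto|Q|^{1/p}\beta_Q,\qquad f\mapsto(f-S_\ell f)|_{Q\cap I^+}.
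$$
They are uniformly bounded from $L_p(\tilde Q)$ to $\mathbb R$ and to $L_p$, respectively.

For an affine function $L$, we have $\mu_{Q'}(L)=L(c_{Q'})+O(h_\ell^2|\nabla L|)$ for all the cubes $Q'$ involved. Multilinear interpolation and the B-spline sum both reproduce affine functions from their values at the centres. So both maps have size at most $Ch_\ell^2|Q|^{1/p}|\nabla L|$ at $L$.

Choose $L$ so that $g-L$ and its gradient have mean zero on $\tilde Q$. Two applications of Poincaré's inequality give $\|g-L\|_{L_p(\tilde Q)}\le Ch_\ell^2\|\nabla^2g\|_{L_p(\tilde Q)}$. Both maps therefore have size at most
$$
C\|f-g\|_{L_p(\tilde Q)}+Ch_\ell^2\|g\|_{W^{2,p}(\tilde Q)}
$$
at $f$. Summing $p$th powers, and using the bounded overlap of the cubes $\tilde Q$, we obtain
$$
\sum_{Q\in\mathcal Q_\ell}|Q||\beta_Q|^p+\int_{I^+}|f-S_\ell f|^p\le Ch_\ell^{sp}. \tag{16}
$$

Put $\tau=2d/(2s+d)$, so that $2d/(d+4)\le\tau\le p\le2$. Then $\psi(\theta)\le\lambda^{1-\tau/2}|\theta|^\tau$. By Hölder's inequality and (16),
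$$
\sum_{Q\in\mathcal Q_\ell}|\theta_Q|^\tau=h_\ell^{d\tau/2-d}\sum_{Q\in\mathcal Q_\ell}|Q||\beta_Q|^\tau\le Ch_\ell^{d\tau/2-d+s\tau}=C .
$$
The same bound holds at level $j_0$, because $f$ is bounded. Hence $\sum_Q\psi(\theta_Q)\le C\log n\cdot\lambda^{2s/(2s+d)}$.

Since $|f-S_Jf|\le2M$ on $I^+$, (16) also gives
$$
\|f-S_Jf\|_{I^+}^2\le Ch_J^{sp}\le C\lambda^{s\tau/d}=C\lambda^{2s/(2s+d)}.
$$
Substituting these two bounds into Theorem 2 completes the proof. ∎

### Two facts about honest forests

In the remaining proofs the design is uniform and the errors are standard normal. We condition on the partitions, write $\mathcal R$ for the conditional risk, and write $\operatorname{av}$ for the average over trees.

Let $A(x)$ be the leaf containing $x$, and let $e_A=(1-|A|)^n$ be the probability that $A$ is empty. Then
$$
E\hat f(x)=\operatorname{av}\,(1-e_{A(x)})\,\mu_{A(x)}(f). \tag{17}
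$$
Write $\hat f(x)=\sum_iW_i(x)Y_i$, where the weights are nonnegative and depend only on the features. For any set $S$ of positive volume, conditioning on the features and applying the Cauchy–Schwarz inequality gives
$$
E(\hat f(x)-f(x))^2\ge E\sum_iW_i(x)^2\ge\frac{\big(E\sum_{i:X_i\in S}W_i(x)\big)^2}{n|S|}. \tag{18}
$$
Variance bounds of this kind go back to Lin and Jeon (2006).

### Proof of Theorem 4

Fix a smooth odd function $\zeta$, supported in $[-1,1]$, with $\zeta'=-2$ on $[-1/2,1/2]$. Put $w=n^{-4/(3s+9)}$ and $N=\lfloor c_0w^{s-2}\rfloor$. Divide $I_0=[1/4,3/4]$ into $N$ equal intervals $I_m$ with midpoints $x_m$, and let
$$
f(x)=2+x+\sum_{m=1}^Nw\,\zeta\Big(\frac{x-x_m}w\Big).
$$
For large $n$, each bump lies inside its own interval, and $1\le f\le4$. Also,
$$
\omega_2(f,t)_1\le CNw^2\min\{1,t^2/w^2\}\le Cc_0t^s,
$$
so $f\in\mathcal F(s,1)$ when $c_0$ is small. Because $\zeta$ is odd, the sum of the bumps has an antiderivative bounded by $Cw^2$. We may assume that $\mathcal R$ is smaller than any fixed constant.

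**Step 1: consequences of a small risk.** Let $H(x)$ be the greatest length of a leaf containing $x$. If $E\sum_iW_i(x)\le1/8$, then (17) shows that the bias at $x$ is at least $1/2$. Otherwise, apply (18) with $S=[x-H(x),x+H(x)]$. In either case the mean squared error at $x$ is at least $c\min\{1,1/(nH(x))\}$, so
$$
\int_{I_0}\min\{1,1/(nH)\}\le C\mathcal R. \tag{19}
$$
Put $F(x)=\operatorname{av}\mu_{A(x)}(f)$. All leaves at $x$ have length at least $H(x)/\Lambda$. Hence
$$
(E\hat f-F)^2\le16e^{-2nH/\Lambda}\le16\Lambda\min\{1,1/(nH)\}.
$$
Together with (19), this gives
$$
\int_{I_0}(F-f)^2\le C\Lambda\mathcal R. \tag{20}
$$

**Step 2: the integrated bias is large at most points.** Let $\Psi(t)=\int_0^t(F-f)$, and let $t_-$ and $t_+$ be the endpoints of $A(t)$. A tree's error integrates to zero over each complete leaf. Integrating over the part of $A(t)$ to the left of $t$ gives
$$
\Psi(t)=\tfrac12\operatorname{av}\,(t-t_-)(t_+-t)+O(w^2). \tag{21}
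$$

Put $u=c_1/(\Lambda n\mathcal R)$, with $c_1$ a small constant. By (19), the set of $t\in I_0$ with $H(t)\le\Lambda u$ has measure at most $1/100$. Outside this set, all leaves are longer than $u$. In each tree, the points that lie in a leaf longer than $u$ and within $u/200$ of one of its endpoints have measure at most $1/100$.

By Markov's inequality, for all $t\in I_0$ outside a set of measure $1/25$, at least half of the trees have $(t-t_-)(t_+-t)\ge(u/200)^2$. Hence at least $3N/4$ of the intervals $I_m$ contain a point $t$ with
$$
\Psi(t)\ge cu^2-Cw^2 . \tag{22}
$$

**Step 3: resolving a bump forces the integrated bias down.** Call $m$ *coarse* if every leaf that meets $[x_m-w/2,x_m+w/2]$ has length at least $C_2w$. The mean of $f$ over such a leaf $A$ is $2+c_A+O(w/C_2)$. For a large constant $C_2$, these means increase from leaf to leaf. So $F$ is nondecreasing on this interval, where $f$ has slope $-1$, and
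$$
\int_{I_m}(F-f)^2\ge w^3/12 .
$$
If at least half of the indices are coarse, (20) gives $\mathcal R\ge cNw^3/\Lambda$.

If $m$ is not coarse, some $t'\in I_m$ lies in a leaf shorter than $C_2w$. By the bound on the spread, $H(t')\le C_2\Lambda w$. Then (21) gives $\Psi(t')\le C\Lambda^2w^2$.

Suppose that fewer than half of the indices are coarse. Then at least $N/4$ intervals contain both such a point $t'$ and a point $t$ satisfying (22). There are two cases, for a large constant $C_3$.

- If $u\le C_3\Lambda w$, the definition of $u$ gives $\mathcal R\ge c/(\Lambda^2nw)$.
- If $u>C_3\Lambda w$, then $\Psi(t)-\Psi(t')\ge cu^2$ in each of these intervals. The Cauchy–Schwarz inequality gives $\int_{I_m}(F-f)^2\ge cNu^4$. Summing and using (20), we get $\Lambda\mathcal R\ge cN^2u^4$. This is equivalent to $\mathcal R\ge c\Lambda^{-1}N^{2/5}n^{-4/5}$.

In all cases,
$$
\mathcal R\ge c\Lambda^{-2}\min\big\{Nw^3,\ (nw)^{-1},\ N^{2/5}n^{-4/5}\big\}.
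$$
The first and third terms have order $n^{-4(s+1)/(3s+9)}$. The second equals $n^{-(3s+5)/(3s+9)}$, which is larger because $s>1$. Averaging over the partitions completes the proof. ∎

### Proof of Proposition 5

Constants in this proof may depend on $f$. Let $I_0$ be the cube on which $f$ is affine, and let $I_1$ be the concentric cube with half the side. Since $f$ is supported in $I$, (17) gives
$$
\|f\|_2\sqrt{\mathcal R}\ \ge\ \int f\,(f-E\hat f)=\operatorname{av}\sum_A\Big[\int_A(f-\mu_A(f))^2+e_A|A|\,\mu_A(f)^2\Big].
$$
Each bracket is at least $e_A\int_Af^2\ge ce_A|A\cap I_0|$. It is also at least $c|A\cap I_0|\operatorname{diam}(A\cap I_0)^2$, by the formula for the variance of $x_1+\dots+x_d$ on a box. Therefore
$$
\int_{I_1}\operatorname{av}\big[\operatorname{diam}(A(x)\cap I_0)^2+e_{A(x)}\big]\,dx\le C\sqrt{\mathcal R}. \tag{23}
$$

Put $\rho=C_4\mathcal R^{1/4}$, with $C_4$ a large constant. We may assume that $\mathcal R$ is small, so that $\rho$ is less than the distance from $I_1$ to the complement of $I_0$. For $x\in I_1$, the bound $\operatorname{diam}(A(x)\cap I_0)\le\rho$ then implies that all of $A(x)$ lies within distance $\rho$ of $x$.

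By (23) and Markov's inequality, the expected weight on observations within distance $\rho$ of $x$, averaged over $x\in I_1$, is at least $3/4$. Integrating (18) over $I_1$ and applying Jensen's inequality gives
$$
\mathcal R\ge\frac c{n\rho^d}=\frac{c'}{n\mathcal R^{d/4}} .
$$
Thus $\mathcal R\ge c_fn^{-4/(d+4)}$, and averaging over the partitions completes the proof. ∎

## References

Agarwal, A., Tan, Y. S., Ronen, O., Singh, C., and Yu, B. (2022). Hierarchical shrinkage: improving the accuracy and interpretability of tree-based models. *ICML*.

Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

Binev, P., Cohen, A., Dahmen, W., DeVore, R., and Temlyakov, V. (2005). Universal algorithms for learning theory, Part I: piecewise constant functions. *Journal of Machine Learning Research*, 6.

Breiman, L. (2001). Random forests. *Machine Learning*, 45.

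Cattaneo, M. D., Klusowski, J. M., and Underwood, W. G. (2023). Inference with Mondrian random forests. arXiv:2310.09702.

Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics*. Springer.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics*, 25.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26.

Duroux, R. and Scornet, E. (2018). Impact of subsampling and tree depth on random forests. *ESAIM: Probability and Statistics*, 22.

Johnen, H. and Scherer, K. (1977). On the equivalence of the K-functional and moduli of continuity and some applications. In *Constructive Theory of Functions of Several Variables*, Lecture Notes in Mathematics 571. Springer.

Lepski, O. V., Mammen, E., and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Annals of Statistics*, 25.

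Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*, 101.

Liu, B. and Mazumder, R. (2023). ForestPrune: compact depth-pruned tree ensembles. *AISTATS*.

Mourtada, J., Gaïffas, S., and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 48.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Surjanovic, N., Henrey, A., and Loughin, T. M. (2024). Alpha-trimming: locally adaptive tree pruning for random forests. arXiv:2408.07151.

Tan, Y. S., Agarwal, A., and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*.

Xu, Z., Cai, Y., and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Xu, Z., Ghosh, S., and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

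Zhou, S. and Mentch, L. (2023). Trees, forests, chickens, and eggs: when and why to prune trees in a random forest. *Statistical Analysis and Data Mining*, 16.
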